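# Pruning and memoization together: an exponential separation on a promise problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit an explicit min-plus game with $n$ Boolean payoff variables, and a promise on these variables, under which tropical $\alpha$-pruning with memoization finds the game value in $O(n)$ calls. Either technique alone needs $2^{n^{\Omega(1)}}$ steps on the same promise problem. The lower bounds hold for every redesign of the game in which the arena is independent of the input, each payoff is monotone in one variable, and values are combined by monotone binary operations on a totally ordered set. We also show that non-uniform win/lose games, evaluated with both techniques, are polynomially equivalent to dag-like communication protocols with equality. On promise problems these protocols are therefore exponentially stronger than monotone real circuits. As an application, we obtain formulas that have polynomial refutations in resolution over parities and need exponential ones in cutting planes.

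## 1 Introduction

A game-playing program saves work in two ways. It *prunes* moves that cannot affect the result [2], and it *memoizes* positions that it has already solved. Loddo and Saiu [1] carried pruning over to tropical algebras. They proposed it as a general way of designing algorithms: describe a problem as a game, then prune the game. In their experiments pruning and memoization combined well, and they asked for an asymptotic measure of what pruning saves.

Savings on one particular game may only show that the game was badly designed. We therefore compare with *every* game for the same problem. Memoization without pruning is pure dynamic programming, whose limits are studied through tropical circuits [3,4] and the more general monotone real circuits [5,6]. Does adding pruning overcome these limits? If so, would pruning alone have been enough?

Our main contribution is a promise problem on which the two techniques together take a linear number of calls, while each alone takes $2^{n^{\Omega(1)}}$ (Theorem 1, Section 4). The upper bound uses the algorithm of [1] with a table of past calls. The lower bounds cover all fixed arenas with monotone one-variable payoffs and arbitrary monotone binary operations on a totally ordered set.

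A further contribution identifies the source of the gain (Section 5). On win/lose games, and non-uniformly, pruning with memoization is polynomially equivalent to the *protocols with equality* of Folwarczný [7]. He proved these to be at least as strong as protocols with inequality, which correspond to monotone real circuits [8]. Our theorem shows that the converse fails exponentially. The same lower bound shows that cutting planes does not simulate resolution over parities, and that the latter has no monotone feasible interpolation, even by real circuits. To our knowledge these separations are new.

The closest earlier results concern other pairs of models. Rosenbloom [9] separated monotone real circuits from Boolean ones, using non-explicit slice functions. De Rezende et al. [10] used equality to separate monotone real *formulas* from monotone Boolean ones explicitly. In both works the real model is the stronger one, whereas here it is the weaker. Failure of monotone interpolation was known for resolution over 2-DNFs [11] and over integer linear equations [12].

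Several ingredients are borrowed. Our game is a variant of the coloured local search principle [13,14], with colours split by exclusive-or and pointers split by the index gadget [15]. Triangles, and the deletion of inputs gate by gate, come from [8,16,17]. The counting follows the bottleneck method [6], and the use of spread families follows [18]. The step specific to our problem is Step 3 of Lemma 3. There the total order lets us transfer a counterexample between two inputs, which turns an equality of strings into an inequality.

## 2 Games with variable payoffs

### 2.1 Syntax

We keep the rules of a game fixed and let the input determine only the payoffs.

**Definition 1 (Win/lose game).** An *arena* is a finite acyclic graph of *positions*, one of them initial. A non-terminal position belongs to the *player* or to the *opponent* and has an ordered sequence of successors. A *win/lose game* on $n$ variables is an arena whose terminal positions are labelled by variables $t_1,\dots,t_n$ or by the constants *true* and *false*.

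**Definition 2 (Problem).** A *problem* is a pair $(W,L)$ of subsets of $\{0,1\}^n$ such that no $t\in W$ is coordinatewise at most some $t'\in L$. Its *promise* is $W\cup L$.

### 2.2 Semantics

On an input $t$, a terminal position has payoff $0$ if its label is true and $\infty$ otherwise. Values are combined by $\min$ at player positions and by $+$ at opponent positions. A position is *won* if its value is $0$, and *lost* otherwise. The game *solves* $(W,L)$ if its initial position is won on $W$ and lost on $L$.

For the lower bounds we allow a much larger class of competitors.

**Definition 3 (Ordered circuit).** Let $O$ be a totally ordered set. In an *ordered circuit*, each input gate is a nondecreasing function $\{0,1\}\to O$ of one variable, possibly constant. Every other gate applies an arbitrary nondecreasing function $O^2\to O$ to two earlier gates. The circuit *solves* $(W,L)$ if, for some $\theta\in O$, its output is at least $\theta$ on $W$ and less than $\theta$ on $L$.

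With $O=\mathbb R$ these are the monotone real circuits.

**Definition 4 (Ordered tree, witness).** An *ordered tree* is a tree-shaped ordered circuit whose set $O$ has a least element $\bot$ and a greatest element $\top$. A *witness* for an input is a set of nodes, containing the root and closed under taking parents, which settles the comparison with $\theta$. That is, the outcome stays the same when the maximal subtrees outside the set are given arbitrary values.

**Remark 1 (What the definitions cover).** Take a rational tropical algebra in the sense of [1], whose choice operation selects the better of two values in a total order. Read "better" as "larger". Distributivity makes both operations nondecreasing, and the two neutral elements are $\bot$ and $\top$. A game with a fixed arena and monotone one-variable payoffs thus becomes an ordered circuit, once its operations are bracketed to the right.

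Memoization without pruning follows every reachable move, so its cost is at least proportional to the size of this circuit. Pruning without memoization works on the unfolded tree. The visited part of that tree gives a witness of proportional size, because sound pruning returns the right answer whatever the unvisited subtrees contain.

## 3 Pruning with memoization

Figure 1 recalls the algorithm of [1] for the min-plus algebra. The call $\mathrm{tropical}(\pi,\infty)$ returns the value of $\pi$. The *memoized* algorithm stores each result under the key $(\pi,\alpha)$. Its *cost* is the number of calls, including those answered from the table.

```
tropical(π, α):
  if π is terminal: return its payoff
  let π_1, ..., π_k be the successors of π
  if π belongs to the player:
      v := α
      for i = 1, ..., k:  v := min(v, tropical(π_i, v))
  else:
      v := tropical(π_1, α)
      for i = 2, ..., k, while v < α:  v := v + tropical(π_i, α)
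  return v
```
**Fig. 1.** Tropical $\alpha$-pruning.

### 3.1 The switchboard game

A token crosses a layered graph, carrying a board of switches. At each site the player makes a move, and the opponent's reply determines the next site. The input says which switches may be flipped on the way. In the last layer the opponent inspects a single switch.

Throughout, $w$ is a sufficiently large power of two, and
$$M=w^6,\qquad m=w^{30}.$$
The set $V$ of *sites* has layers $0,\dots,w+1$. Layer $0$ contains only the root $r$, and every other layer has $M$ sites. Thus $K=|V|\le 2w^7$. Sites of layer $w+1$ are *final*, and the others are *inner*. For an inner site $u$ and $j\in[M]$, let $u\cdot j$ be the $j$-th site of the next layer.

A *board* is an element $s$ of $\Sigma=\{0,1\}^M$, with coordinates $s[c]$. Boards are added coordinatewise modulo 2.

**Definition 5 (Switchboard game).** An *edge* is a triple $e=(u,i,j)$ with $u$ inner, $i\in[m]$ and $j\in[M]$. The variables are:

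- $\mathrm{win}(e)$ and $\mathrm{flip}(e,c,\epsilon)$, for edges $e$, $c\in[M]$ and $\epsilon\in\{0,1\}$;
- $\mathrm{end}(u,i,j,\epsilon)$, for final $u$, $i\in[m]$, $j\in[M]$ and $\epsilon\in\{0,1\}$.

There are $n=\Theta(w^{49})$ of them. The initial position is $(r,0)$, and successors are listed in the following order.

- The player position $(u,s)$ has successors $(u,s,i)$ for $i\in[m]$.
- The opponent position $(u,s,i)$ has the successor *true*, followed by one successor for each $j\in[M]$. This is $\mathrm{end}(u,i,j,s[j])$ if $u$ is final, and $\langle (u,i,j),1,s\rangle$ otherwise.
- For $c\le M$, the player position $\langle e,c,s\rangle$ has successors $\mathrm{win}(e)$, $\langle e,c,s,0\rangle$ and $\langle e,c,s,1\rangle$.
- The opponent position $\langle e,c,s,\epsilon\rangle$ has successors $\mathrm{flip}(e,c,\epsilon)$ and $\langle e,c+1,s'\rangle$, where $s'$ is $s$ with $\epsilon$ added to coordinate $c$.

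Here $\langle(u,i,j),M+1,s\rangle$ stands for $(u\cdot j,s)$.

**Definition 6 (Conservative input).** An input is *conservative* if there are boards $(f_u)_{u\in V}$, with $f_r=0$, such that for every edge $e=(u,i,j)$ and all $c,\epsilon$,
$$\mathrm{win}(e)=0\ \text{ and }\ \mathrm{flip}(e,c,\epsilon)=1\quad\Longrightarrow\quad \epsilon=(f_u+f_{u\cdot j})[c].$$
In the *switchboard problem*, $W$ and $L$ consist of the conservative inputs on which the game is won and lost, respectively.

Intuitively, the promise says that all usable routes to a site produce the same board. Pruning discards the other boards, and memoization merges the routes.

**Proposition 1 (Linear cost).** On a conservative input, the memoized algorithm evaluates the switchboard game with $O(n)$ calls, in time polynomial in $n$.

*Proof.* All values and thresholds are $0$ or $\infty$. The first successor of every opponent position is terminal. A later successor is called only if $\alpha=\infty$ and all earlier ones returned $0$. Hence player positions are called only with $\alpha=\infty$, and each is expanded at most once.

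Consider $\langle e,c,s\rangle$. If $\mathrm{win}(e)=1$, its two opponent successors are called with $\alpha=0$ and stop at their first successor. Otherwise the search continues through $\langle e,c,s,\epsilon\rangle$ only if $\mathrm{flip}(e,c,\epsilon)=1$, and then Definition 6 determines $\epsilon$.

By induction, the only player positions called are $(u,f_u)$ and, for $e=(u,i,j)$, the positions $\langle e,c,s\rangle$ in which $s$ agrees with $f_{u\cdot j}$ before coordinate $c$ and with $f_u$ elsewhere. These positions have $O(KmM^2)=O(n)$ children and grandchildren in all. Successors and table operations are computable in polynomial time. ∎

## 4 Triangles

Both lower bounds will follow from one combinatorial statement.

**Definition 7 (Triangle derivation).** Let $P,Q$ be finite sets. A *triangle* is a set
$$\Delta=\{(p,q)\in P\times Q:\varphi(p)>\psi(q)\},$$
where $\varphi,\psi$ map into a totally ordered set. We abbreviate it to $\{\varphi>\psi\}$. Given some subsets of $P\times Q$ called *axioms*, a *derivation* is a sequence of triangles ending with $P\times Q$. Each must be contained in an axiom or in the union of two earlier triangles.

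For a problem $(W,L)$ we take $P=W$, $Q=L$, and the axioms
$$R_h=\{(t,t'):t_h=1,\ t'_h=0\},\qquad h\in[n].$$

The sets $R_h$ are triangles. So is any set $\{\varphi\ge\psi\}$, as one sees by appending a tie-breaking coordinate. Tuples are always ordered lexicographically.

### 4.1 From evaluations to derivations

**Lemma 1 (Circuit simulation [8,16]).** An ordered circuit with $S$ gates that solves $(W,L)$ gives a derivation of length at most $S$.

*Proof.* Give each gate $g$ the triangle $\{(t,t'):g(t)>g(t')\}$. For an input gate it lies in an axiom. For any other gate, monotonicity places it in the union of the triangles of the two arguments. For the output it is $W\times L$. ∎

The next lemma places no bound on the size of the tree. Its proof passes through Krajíček's real game [19]. The second half adapts the idea of performing binary search inside a monotone real circuit, which Gläser and Pfetsch [20] used for branch-and-bound trees.

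**Lemma 2 (Tree simulation).** Suppose an ordered tree solves $(W,L)$, and every input of the promise has a witness with at most $T$ nodes, where $n,T\ge2$. Then there is a derivation of length $2^{O(\log n\,(\log^2T+\log n))}$.

*Proof.* A *comparison protocol* is a binary decision tree on pairs $(t,t')\in W\times L$. Its questions have the form "$f(t)>g(t')$?", and its output is some $h$ with $(t,t')\in R_h$. We first build one of depth $O(\log^2T+\log n)$.

Fix a witness for each input. Let $\mathrm{lo}(\nu)$ be the value of node $\nu$ on $t$ when all nodes outside the witness of $t$ are set to $\bot$. Define $\mathrm{hi}(\nu)$ likewise from $t'$, using $\top$. Call $\nu$ *open* if $\mathrm{lo}(\nu)>\mathrm{hi}(\nu)$. The root is open, and an open inner node has an open child. Open nodes belong to both witnesses, and an open leaf supplies a correct output.

The holder of $t$ maintains a subtree $C$ of her witness. Its root is open, and it contains every open child of its nodes. Initially $C$ is the whole witness. She chooses a non-root node $\nu$ that splits $C$ in constant proportions. If $\nu$ is open she keeps the part rooted at $\nu$, and otherwise she deletes that part. After $O(\log T)$ steps one node remains, and it is an open leaf.

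To test whether $\nu$ is open, search for its name in the sorted witness of $t'$. If it is present, compare $\mathrm{lo}(\nu)$ with $\mathrm{hi}(\nu)$. This takes $O(\log T)$ comparisons. Announcing the final variable takes $O(\log n)$ more.

We now turn the protocol into a derivation. Since $|W|+|L|\le2^n$, we may replace the values in each question by ranks, breaking ties so as to preserve the answers. Then $f$ and $g$ are $n$-bit integers that are never equal.

*Claim.* Suppose all pairs with $\varphi=\psi$ reach a given protocol vertex of height $d$. Then $\{\varphi\ge\psi\}$ can be derived from $\{\varphi>\psi\}$ and the axioms in at most $(3n)^d$ steps.

If $d=0$, then $\{\varphi\ge\psi\}\subseteq\{\varphi>\psi\}\cup R_h$ for the output $h$. Otherwise let the question be "$f>g$?". Write $f_c$ for the $c$-th most significant bit of $f$, and $f_{\le c}$ for its first $c$ bits. For $c\in[n]$ put
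$$\varphi_c=(\varphi,\ f_{\le c-1},\ f_c-1),\qquad \psi_c=(\psi,\ g_{\le c-1},\ g_c).$$
Let $\Delta_c=\{(\varphi,f_{\le c})>(\psi,g_{\le c})\}$. Then
$$\{\varphi_c>\psi_c\}=\Delta_{c-1},\qquad\{\varphi_c\ge\psi_c\}=\Delta_c,$$
and all pairs with $\varphi_c=\psi_c$ reach the "yes" child. Applying the induction hypothesis $n$ times leads from $\Delta_0=\{\varphi>\psi\}$ to
$$\Delta_n=\{\varphi>\psi\}\cup\{\varphi=\psi,\ f>g\}.$$
Complementing the bits of $f$ and $g$ and using the "no" child gives the corresponding triangle with $f<g$. The union of the two is $\{\varphi\ge\psi\}$. We have used at most $2n(3n)^{d-1}+1\le(3n)^d$ steps, which proves the claim.

Finally, list the axioms and the empty triangle, and apply the claim at the root with $\varphi=\psi=0$. ∎

### 4.2 Hardness of the switchboard

We use two families of inputs. One describes a winning plan for the player, and the other a winning plan for the opponent. Let
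$$P=\{(a,x):a\in[m]^V,\ x\in\Sigma^V,\ x_r=0\},$$
$$Q=\{(b,y):b\in[M]^{V\times[m]},\ y\in\Sigma^V,\ y_r=0\}.$$
At site $u$ the player plans the move $a_u$ and expects the board $x_u$. The opponent plans the reply $b(u,i)$ to move $i$ and expects the board $y_u$.

For $p=(a,x)$, let $t^p$ be the input whose true variables are exactly those of the forms
$$\mathrm{flip}\big((u,a_u,j),\,c,\,(x_u+x_{u\cdot j})[c]\big),\qquad \mathrm{end}\big(u,a_u,j,x_u[j]\big).$$
For $q=(b,y)$, let $t_q$ be the input whose false variables are exactly the following, where $j=b(u,i)$:
$$\mathrm{win}(u,i,j),\qquad \mathrm{flip}\big((u,i,j),\,c,\,1+(y_u+y_{u\cdot j})[c]\big),\qquad \mathrm{end}\big(u,i,j,y_u[j]\big).$$
These inputs are conservative, with $f=x$ and $f=y$ respectively. By backward induction on the layers, every position $(u,x_u)$ is won on $t^p$, and every position $(u,y_u)$ is lost on $t_q$. Hence $t^p\in W$ and $t_q\in L$.

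**Definition 8 (Clash).** Let $p=(a,x)$, $q=(b,y)$ and $z=x+y$. For a site $u$, put $j=b(u,a_u)$. The pair *clashes at $u$* if either $u$ is inner and $z_u\ne z_{u\cdot j}$, or $u$ is final and $z_u[j]=0$. For each site $u$, the set of pairs clashing at $u$ is a *clash axiom*.

If a variable with first index $u$ is true in $t^p$ and false in $t_q$, then $p$ and $q$ clash at $u$. Thus any derivation for the switchboard problem pulls back to a derivation of $P\times Q$ from the clash axioms, of the same length.

*Density* will always refer to the uniform distribution. We need two standard facts.

**Fact 1 (Concentration [21]).** In a product of at most $K$ finite sets, any two subsets of density at least $\gamma$ contain points that differ in at most $\sqrt{2K\ln(1/\gamma)}$ coordinates.

This follows by applying both tails of the bounded differences inequality to the Hamming distance from one of the subsets.

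**Fact 2 (Janson's inequality [22, Theorem 2.14]).** Mark the elements of a finite set independently at random. Let $(S_a)$ be an indexed family of nonempty subsets, and let $E_a$ be the event that all of $S_a$ is marked. Put $\mu=\sum_a\Pr[E_a]$. Let $\Lambda$ be the sum of $\Pr[E_a\cap E_{a'}]$ over ordered pairs with $S_a\cap S_{a'}\neq\emptyset$, including $a=a'$. Then the probability that no $E_a$ occurs is at most $\exp(-\mu^2/(2\Lambda))$.

**Definition 9 (Cover).** Fix a triangle $\Delta$ and a set $Q'\subseteq Q$. A set $J$ of sites *covers $p$ against $Q'$* if every $q\in Q'$ with $(p,q)\in\Delta$ clashes with $p$ at some site of $J$.

One derivation step can double the size of a cover. The next lemma halves it again, at the price of a few inputs.

**Lemma 3 (Halving).** Let $\Delta$ be a triangle, $0\le k\le w$, $P'\subseteq P$ and $Q'\subseteq Q$. Suppose every $p\in P'$ is covered against $Q'$ by at most $2k+1$ sites. Then there are $P''\subseteq P'$ and $Q''\subseteq Q'$ such that:

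1. $P'\setminus P''$ has density at most $16^{-(k+1)}$ in $P$;
2. $Q'\setminus Q''$ has density at most $4^{-w}$ in $Q$;
3. every $p\in P''$ is covered against $Q''$ by at most $k$ sites.

*Proof.* Write $\Delta=\{\varphi>\psi\}$, and put
$$\delta=2^{-w^2},\qquad \rho=\sqrt m=w^{15}\ge16K^2.$$

*Step 1: deleting opponent plans.* Choose a set $E\subseteq V\times[m]$ of at most $w$ table entries and a set $U$ of at most $4w$ sites. A *cell* is a subset of $Q$ obtained by fixing $b$ on $E$ and $y$ on $U$. For each choice of $(E,U)$ the cells partition $Q$, and there are $2^{O(w\log w)}$ choices.

In each cell $C$, list the elements of $C\cap Q'$ by increasing $\psi$. The *head* of $C$ consists of the first $\delta|C|$ elements, or of all of them if there are fewer. The number $\delta|C|$ is an integer, since $|C|$ is a sufficiently large power of two.

Obtain $Q''$ by deleting all heads from $Q'$ simultaneously. The deleted density is at most $\delta\,2^{O(w\log w)}\le4^{-w}$. By construction:

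> $(*)$ If $q\in Q''$ lies in a cell $C$, then the head of $C$ is a subset of $Q'$ of density $\delta$ in $C$, and $\psi\le\psi(q)$ on it.

Let $B$ be the set of $p\in P'$ not covered against $Q''$ by at most $k$ sites, and let $P''=P'\setminus B$. It remains to prove item 1. Assume for a contradiction that $B$ has density greater than $16^{-(k+1)}$.

*Step 2: finding a small core.* Pad the given covers to exactly $2k+1$ sites. Some such set $J$ covers, against $Q'$, all members of a subset $B_1\subseteq B$ of density at least
$$\eta=16^{-(k+1)}K^{-(2k+1)}.$$
We will construct a pair in $\Delta\cap(B_1\times Q')$ that clashes nowhere in $J$.

For at least an $\eta/2$ fraction of all $x$, the set $B_x=\{a:(a,x)\in B_1\}$ has density at least $\eta/2$. For each such $x$, choose a largest $I_x\subseteq J$ that admits an assignment $\sigma_x\in[m]^{I_x}$ with
$$\Pr_{a\in B_x}\big[a|_{I_x}=\sigma_x\big]\ge\rho^{-|I_x|}.$$
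The empty set always qualifies. Let $A_x=\{a\in B_x:a|_{I_x}=\sigma_x\}$. By maximality,
$$\Pr_{a\in A_x}\big[a|_S=\sigma'\big]\le\rho^{-|S|}\qquad\text{for all }S\subseteq J\setminus I_x,\ \sigma'\in[m]^S.\tag{1}$$
The density of $A_x$ lies between $(\eta/2)\rho^{-|I_x|}$ and $m^{-|I_x|}$. Hence
$$\rho^{|I_x|}\le2/\eta<(16K^2)^{k+1}\le\rho^{k+1},$$
so $|I_x|\le k$.

Let $p_x$ minimize $\varphi$ among the plans $(a,x)$ with $a\in A_x$. Since $p_x\in B$, the set $I_x$ does not cover it against $Q''$. Choose $q_x\in Q''$ such that $(p_x,q_x)\in\Delta$ and this pair clashes nowhere in $I_x$.

The *type* of $x$ consists of $I_x$, $\sigma_x$, and the replies of $q_x$ to the moves $\sigma_x(u)$ for $u\in I_x$. There are $2^{O(w\log w)}$ types, and $\eta\ge2^{-O(w\log w)}$. So some set $\mathcal X$ of density at least $\delta$ has a common type. Call it $(I,\sigma,(j_u)_{u\in I})$.

*Step 3: making the final boards differ.* Let $\Gamma$ be the undirected graph on $V$ joining $u$ to $u\cdot j_u$ for each inner $u\in I$. Let $U$ consist of $J$ and these sites $u\cdot j_u$, so that $|U|\le4w$. Let $U^+$ be the set of sites of $U$ not connected to the root in $\Gamma$. Since $\Gamma$ has at most $w$ edges, every final site of $U$ lies in $U^+$.

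Consider the subspace
$$D=\{d\in\Sigma:d[j_u]=0\text{ for every final }u\in I\},\qquad |D|\ge2^{M-w}.$$
For $d\in D$, let $d^+\in\Sigma^U$ equal $d$ on $U^+$ and $0$ on the rest of $U$. Call $x$ and $x'$ equivalent if $x|_U+x'|_U=d^+$ for some $d\in D$. Choose an equivalence class in which $\mathcal X$ has density at least $\delta$, and let $\mathcal X_1$ be its intersection with $\mathcal X$.

Let $x^0$ minimize $\varphi(p_x)$ over $x\in\mathcal X_1$, and write $q_{x^0}=(b^0,y^0)$. Put $E=\{(u,\sigma(u)):u\in I\}$. Let $H$ be the head of the cell that contains $q_{x^0}$ for the choice $(E,U)$. For all $q\in H$, $x\in\mathcal X_1$ and $a\in A_x$, property $(*)$ gives
$$\psi(q)\le\psi(q_{x^0})<\varphi(p_{x^0})\le\varphi(p_x)\le\varphi(a,x).\tag{2}$$
So all these pairs $((a,x),q)$ belong to $\Delta\cap(B_1\times Q')$.

For $d\in D$, consider the slice of the class defined by $x|_U=x^0|_U+d^+$. The density of $\mathcal X_1$ in this slice, averaged over $d$, is at least $\delta$. The fraction of $d$ equal to $x^0_u+y^0_u$ for some $u\in U^+$ is at most $4w\,2^{w-M}\le\delta/2$. We can therefore fix a $d$ different from all these boards, in whose slice $\mathcal X_1$ has density at least $\delta/2$. Let $\mathcal X_2$ be the part of $\mathcal X_1$ in this slice, and put
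$$\zeta=x^0|_U+y^0|_U+d^+.$$
By the choice of $d$,
$$\zeta_u\ne0\qquad\text{for every final }u\in U.\tag{3}$$

Now take any $x\in\mathcal X_2$, $a\in A_x$ and $(b,y)\in H$. We have $(x+y)|_U=\zeta$, and $b(u,a_u)=j_u$ for $u\in I$. *This pair clashes nowhere in $I$.* Indeed, this was true of $(p_{x^0},q_{x^0})$. Adding $d^+$ changes both ends of each edge of $\Gamma$ equally, and it preserves coordinate $j_u$ at each final $u\in I$.

*Step 4: choosing safe replies on $J\setminus I$.* For each inner $u\in J\setminus I$, reserve a set $N_u$ of $M/(4w)$ sites in the next layer. There is room to make these sets pairwise disjoint and disjoint from $U$. Define a target $\tau$ on $V\setminus(U\cup\{r\})$ by $\tau_v=\zeta_u$ for $v\in N_u$, and $\tau_v=0$ elsewhere.

For $y$ agreeing with $y^0$ on $U$, let $H_y=\{b:(b,y)\in H\}$. Let $\mathcal Y$ be the set of those $y$ for which $H_y$ has density at least $\delta/2$ among the tables agreeing with $b^0$ on $E$. Since $H$ has density $\delta$ in its cell, $\mathcal Y$ has density at least $\delta/2$.

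Regard $\mathcal X_2$ and $\mathcal Y$ as subsets of $\Sigma^{V\setminus(U\cup\{r\})}$, and apply Fact 1 to $\mathcal X_2$ and $\mathcal Y+\tau$. We obtain $x\in\mathcal X_2$ and $y\in\mathcal Y$ such that the number of sites where $x+y$ differs from $\tau$ is at most
$$\sqrt{2K\ln(2/\delta)}\le2w^{4.5}<M/(4w).$$
Fix this $x$ and $y$.

For each inner $u\in J\setminus I$, some $v\in N_u$ satisfies $x_v+y_v=\zeta_u$. Define $j_u$ by $u\cdot j_u=v$. For each final $u\in J\setminus I$, use (3) to choose $j_u$ with $\zeta_u[j_u]=1$. In both cases, there is no clash at $u$ if $b(u,a_u)=j_u$.

*Step 5: realizing the replies.* Draw $b$ uniformly among the tables agreeing with $b^0$ on $E$. For $u\in J\setminus I$, mark the entry $(u,i)$ if $b(u,i)=j_u$. The marks are independent, each with probability $1/M$.

Apply Fact 2 to the nonempty sets $S_a=\{(u,a_u):u\in J\setminus I\}$, indexed by $a\in A_x$. With $a,a'$ independent and uniform in $A_x$, inequality (1) gives
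$$\frac{\Lambda}{\mu^2}\le\sum_{\emptyset\ne S\subseteq J\setminus I}M^{|S|}\Pr\big[a|_S=a'|_S\big]\le\Big(1+\frac M\rho\Big)^{2w+1}-1\le w^{-7}.$$
So the probability that no $S_a$ is fully marked is at most $\exp(-w^7/2)<\delta/2$.

Since $H_y$ has density at least $\delta/2$, there are $b\in H_y$ and $a\in A_x$ with $b(u,a_u)=j_u$ throughout $J\setminus I$. By Steps 3 and 4, the pair $((a,x),(b,y))$ clashes nowhere in $J$. By (2), it lies in $\Delta\cap(B_1\times Q')$. This contradicts the choice of $J$. ∎

**Proposition 2 (Derivation length).** Every derivation of $P\times Q$ from the clash axioms has more than $2^w$ triangles.

*Proof.* Suppose there is one of length at most $2^w$. Start with $P'=P$ and $Q'=Q$, and process the triangles in order. We maintain that, in every processed triangle, each $p\in P'$ is covered against $Q'$ by at most $w$ sites. Shrinking $P'$ and $Q'$ preserves this property.

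A triangle contained in an axiom has covers of size one. A triangle contained in the union of two earlier ones has covers of size at most $2w$, and Lemma 3 with $k=w$ restores the invariant.

After the last triangle, which is $P\times Q$, apply Lemma 3 to it again with $k=w-1,\dots,0$. The total density deleted from $P$ is at most $2^w16^{-(w+1)}+1/15<1$. The total deleted from $Q$ is at most $(2^w+w)4^{-w}<1$. So some $p$ and some $q$ survive. But $p$ is now covered by the empty set, which is impossible because $(p,q)$ belongs to the triangle. ∎

**Theorem 1 (Separation).** Let $w$ be a sufficiently large power of two. The switchboard problem, a promise problem on $n=\Theta(w^{49})$ variables, has the following properties.

1. Tropical $\alpha$-pruning with memoization solves it with $O(n)$ calls on every input of the promise.
2. Every ordered circuit solving it has more than $2^w$ gates.
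3. For every ordered tree solving it, there is an input of the promise all of whose witnesses have $2^{\Omega(\sqrt{w/\log w})}$ nodes.

Items 2 and 3 hold even if correctness is required only on the inputs $t^p$ and $t_q$.

*Proof.* Item 1 is Proposition 1. For the other items, restrict the problem to the inputs $t^p,t_q$, and pull derivations back to $P\times Q$. Item 2 follows from Lemma 1 and Proposition 2. If all these inputs have witnesses of size at most $T$, then Lemma 2 and Proposition 2 give $w=O(\log w\,(\log^2T+\log w))$. This proves item 3. ∎

## 5 Pruning as equality testing

A triangle compares two values. A table of past calls recognizes that two positions are the same. We now show that this difference accounts exactly for the power of the combined algorithm.

**Definition 10 (Protocol with equality [7]).** An *equality set* is a subset of $W\times L$ of the form $\{\varphi=\psi\}$. A *protocol with equality* for $(W,L)$ is a derivation as in Definition 7, with equality sets in place of triangles.

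An equality set is a union of rectangles, its *blocks*, one for each value taken by both $\varphi$ and $\psi$. Each input is a row or a column of at most one block. The intersection of an equality set with a rectangle is again an equality set.

Let $\mathrm{eq}(W,L)$ be the least length of such a protocol. Let $\mathrm{cost}(W,L)$ be the least worst-case cost of the memoized algorithm on the promise, over all win/lose games solving $(W,L)$. Both measures are non-uniform: no bound is placed on the description of the protocol or of the game.

**Lemma 4 (Six blocks).** A rectangle contained in the union of two equality sets $E_1,E_2$ is covered by at most six of their blocks.

*Proof.* Fix a pair $(p_0,q_0)$ in the rectangle. Take the at most four blocks having $p_0$ as a row or $q_0$ as a column. Suppose a pair $(p,q)$ of the rectangle lies in $E_1$ and is still uncovered. Then neither $(p,q_0)$ nor $(p_0,q)$ lies in $E_1$. So $p$ belongs to the $E_2$-block of $q_0$, and $q$ to the $E_2$-block of $p_0$. These two blocks differ, since $(p,q)$ is uncovered.

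If $(p',q')$ is another such pair, it follows that $(p,q')\notin E_2$, and hence $(p,q')\in E_1$. Thus one more block covers all the uncovered pairs in $E_1$. The same holds for $E_2$. ∎

**Theorem 2 (Characterization).** For every problem on $n$ variables, each of $\mathrm{cost}(W,L)$ and $\mathrm{eq}(W,L)$ is bounded by a fixed polynomial in $n$ and the other.

*Proof. From games to protocols.* Let the cost be $T$. For $t\in W$, list the won positions called with $\alpha=\infty$. For $t'\in L$, list the lost ones. Order both lists by decreasing time of first completion, so that the initial position comes first. Let $E_{j,k}$ be the equality set saying that entry $j$ of the first list is entry $k$ of the second. Then $E_{1,1}=W\times L$.

A non-terminal position on both lists has a successor on both lists. At a player position, take the first successor won on $t$. At an opponent position, take the first successor lost on $t'$. The party who knows this successor announces its rank among the successors, and both announce its indices $j'>j$ and $k'>k$. At a terminal position on both lists, the first party announces its variable $h$.

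This exchange takes $O(\log(Tn))$ bits. It splits $E_{j,k}$, by successive binary divisions, into polynomially many equality sets. Each lies in some $E_{j',k'}$ with $j'>j$, or in an axiom. Listing these sets from the bottom up gives the protocol.

*From protocols to games.* Write $F\wedge G$ for the opponent position with successors $F,G$. Write $F\vee G$ for the player position with successors $F$ and $\mathit{true}\wedge G$. In a call with $\alpha=\infty$, both constructions enter $G$ only if $F$ does not settle the result.

Let $\mathrm{Th}_l$ be a game of polynomial size that is won exactly on the inputs of Hamming weight at least $l$. On inputs of weight $l$, the negation of $t_h$ equals $\mathrm{Th}_l$ applied to the other variables [23]. Call that game $\bar t_h$.

Given any set $Z$ of inputs of weight $l$, take a decision tree of depth $n$ for $Z$, and write each test as $(t_h\wedge F_1)\vee(\bar t_h\wedge F_0)$. Prefix the result with "$\mathrm{Th}_l\,\wedge$", and call it $\mathrm{Yes}_Z$. On inputs of weight at most $l$, this game is won exactly on $Z$. Its cost there is polynomial, because at most one branch of the decision tree is entered. Dually, for a set $Z$ of inputs of weight $k$ there is a game $\mathrm{No}_Z$. On inputs of weight at least $k$, it is lost exactly on $Z$ and has polynomial cost.

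Let $W_k$ and $L_l$ be the parts of $W$ and $L$ of weights $k$ and $l$. For $k\le l$ we construct a game $G_{k,l}$ solving $(W_k,L_l)$. If either set is empty, use a constant. If $k=l$, use $\mathrm{Yes}_{W_k}$.

Otherwise restrict the protocol to $W_k\times L_l$. For each block $R$ of each equality set, in order, we build a game $g_R$ that is won on the rows of $R$ and lost on its columns. Other games call it only through the guard
$$\hat g_R=\mathrm{No}_{W_k\setminus\mathrm{rows}(R)}\wedge\big(\mathrm{Yes}_{L_l\setminus\mathrm{columns}(R)}\vee g_R\big).$$
Among the inputs of $W_k\cup L_l$, exactly the rows and columns of $R$ pass this guard and enter $g_R$.

If $R$ lies in an axiom $R_h$, let $g_R=t_h$. Otherwise cover $R$ by at most six earlier blocks, using Lemma 4. For each row of $R$, form the conjunction of the games $\hat g_{R'}$ over those covering blocks $R'$ that contain the row. Let $g_R$ be the disjunction of these at most $64$ distinct conjunctions. A row wins its own conjunction. A column shares a covering block with every row, so it loses every conjunction.

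Let $G_{k,l}$ be the game of the last block, $W_k\times L_l$. An input enters at most one $g_R$ per equality set, so with memoization the cost is polynomial.

Finally take
$$\bigwedge_{l=0}^{n}\Big(\mathrm{Th}_{l+1}\vee\bigvee_{k=l}^{0}\big(\mathrm{Th}_k\wedge G_{k,l}\big)\Big),$$
with $l$ increasing and $k$ decreasing. An input of $W$ enters $G_{k,l}$ only when $k$ is its weight. An input of $L$ enters it only when $l$ is its weight. This game therefore solves $(W,L)$ at polynomial cost. ∎

**Corollary 1 (Equality against inequality).** The switchboard promise problem has protocols with equality of polynomial length. Its monotone real circuits and its triangle derivations have size $2^{\Omega(n^{1/49})}$.

### 5.1 Refutations from the switchboard game

The lower bound also has a consequence that mentions neither games nor promises.

*Resolution over parities* [24] works with disjunctions of linear equations over $\mathbb F_2$. From $C\vee(\ell=0)$ and $C'\vee(\ell=1)$ it derives $C\vee C'$, and from a single line it derives any semantic consequence. *Cutting planes* works with linear inequalities over $0/1$ variables. We use only the fact that each derived line follows soundly from at most two earlier ones.

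Define a formula $F_w$ on variables $A_{u,i}$, $B_{u,i,j}$, $x_u[c]$ and $y_u[c]$, where $x_r=y_r=0$ are constants. Abbreviate $x_u[c]+y_u[c]$ to $z_u[c]$. The formula contains the clauses $\bigvee_iA_{u,i}$ and $\bigvee_jB_{u,i,j}$, together with the clausal forms of
$$A_{u,i}\wedge B_{u,i,j}\ \to\ z_u[c]=z_{u\cdot j}[c]\qquad(u\text{ inner},\ c\in[M]),$$
$$A_{u,i}\wedge B_{u,i,j}\ \to\ z_u[j]=1\qquad(u\text{ final}).$$
Each implication involves at most six variables, so $F_w$ has $O(w^{49})$ clauses.

**Theorem 3 (Parities against cutting planes).** For sufficiently large powers of two $w$, the formula $F_w$ has a refutation of size polynomial in $w$ in resolution over parities. Every cutting planes refutation of it has more than $2^w$ lines. Moreover, resolution over parities does not have monotone feasible interpolation, even by monotone real circuits.

*Proof.* We derive $D_u=\bigvee_c(z_u[c]=1)$ for all sites, starting from the last layer. First we obtain $\neg A_{u,i}\vee\neg B_{u,i,j}\vee D_u$ for all $i,j$. For final $u$ this follows from the corresponding implication. For inner $u$, each line
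$$\neg A_{u,i}\vee\neg B_{u,i,j}\vee(z_{u\cdot j}[c]=0)\vee(z_u[c]=1)$$
has a derivation of constant size, and we resolve these $M$ lines successively with $D_{u\cdot j}$. Resolving with $\bigvee_jB_{u,i,j}$ and then with $\bigvee_iA_{u,i}$ gives $D_u$. The line $D_r$ is a contradiction.

For the lower bound, let $p=(a,x)$ assign the variables $x$, and set $A_{u,i}=1$ exactly when $a_u=i$. Let $q=(b,y)$ assign the variables $y$, and set $B_{u,i,j}=1$ exactly when $b(u,i)=j$. The pairs falsifying a linear inequality form a triangle, since its left side is a function of $p$ plus a function of $q$. An initial line is either never falsified, or is falsified only within one clash axiom. A refutation thus gives a derivation of the same length, and Proposition 2 applies.

For interpolation, add the game variables $t$ and replace the implications by two sets of clauses.

- The first set contains the clauses $\bigvee_iA_{u,i}$. It also says that $A_{u,i}$ and the relevant bits of $x$ force the corresponding variables listed for $t^p$ to be true.
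- The second set contains the clauses $\bigvee_jB_{u,i,j}$. It also says that $B_{u,i,j}$ and the relevant bits of $y$ force the corresponding variables listed for $t_q$ to be false.

The two sets share only the variables $t$, which occur positively in the first and negatively in the second. Each clause of $F_w$ follows from them in a constant number of steps, so their union has a polynomial refutation. Any monotone interpolant accepts all $t^p$ and rejects all $t_q$. By Theorem 1 it needs more than $2^w$ gates. ∎

## 6 Conclusions and future work

On an explicit promise problem, pruning and memoization together are exponentially stronger than either alone, among games with fixed arenas and totally ordered monotone semantics. A lower bound for tropical or monotone real circuits therefore need not survive the addition of $\alpha$-pruning. For win/lose games, the non-uniform model that captures the combination is the protocol with equality.

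The promise is essential to our upper bound. We do not know whether the same separation holds for a total monotone function. We made no attempt to optimize the exponent $1/49$.

Our lower bounds do not cover partially ordered algebras, or arenas that depend on the input, such as the parsing game of [1]. It would be interesting to find a counterpart of Theorem 2 for games with numerical payoffs.
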